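\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\NB}{\operatorname{NB}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The mean absolute deviation of lattice sums\\ with rational generating function:\\
late coefficients and the limits of enveloping}
\author{Claude}
\date{Autonomous unpublished manuscript}

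\begin{document}
\maketitle

\begin{abstract}
At integer means, the logarithm of the normalised mean absolute deviation of a classical
discrete law has an asymptotic series which is odd and enveloping.  We determine all centred
integer random walks of span one, with rational step generating function, that have either
property.  Both hold when the generating function has exactly three distinct zeros and poles
on the Riemann sphere.  Otherwise the series diverges factorially along every arithmetic
progression of indices, and bracketing fails at a set of orders of positive lower density.
In particular, each property characterises the shifted binomial among finitely supported laws
of span one and rational mean.  We also prove a sharp lower bound on the rate of divergence
for the whole class, and construct non-binomial laws whose failure is postponed beyond any
given order.
\end{abstract}

\section{Introduction}\label{sec:intro}

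Let $S_n$ be the sum of $n$ independent copies of an integer-valued random variable $X$ with
mean zero and variance $\sigma^2>0$, and put
\[
  D_n=\E|S_n|,\qquad \ell_n=\log\frac{D_n}{\sqrt{2n\sigma^2/\pi}} .
\]
When $X$ is a centred binomial variable, De~Moivre's formula expresses $D_n$ through one point
mass; see \cite{DZ}.  Elezovi\'c \cite{E1} deduced that in this case the expansion
\begin{equation}\label{eq:series}
  \ell_n\sim L(n),\qquad L(z)=\sum_{k\ge1}a_kz^{-k},
\end{equation}
has two special properties.  It is \emph{odd}: $a_{2j}=0$ for all $j$.  It is also
\emph{enveloping} at every $n$: once the zero terms are deleted, $\ell_n$ lies strictly between
any two consecutive partial sums.  In \cite{E2} he established both properties, at integer
means, for the Poisson, negative binomial and hypergeometric laws.

An expansion \eqref{eq:series} exists for many other laws, and one may ask how far the two
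properties extend.  We answer this for the following class.  Call $X$ \emph{admissible} if it
is integer-valued with mean zero, has span one (the differences of its possible values generate
$\Z$), and
\[
  f(x)=\E\,x^X
\]
converges in an annulus about the unit circle to a rational function.  Every centred, finitely
supported law of span one on $\Z$ is admissible.  Let $d_-$ and $d_+$ be the numbers of poles
of $f$ inside and outside the unit circle, counted with multiplicity and including $\infty$.
Thus $d=d_-+d_+$ is the degree of $f$.  We call an admissible $X$ \emph{M\"obius binomial} if
the zeros and poles of $f$ occupy exactly three points of the Riemann sphere.

The M\"obius binomial laws inherit both properties from the binomial by a change of variable
(Theorem~\ref{thm:mobius}).  Our main result, Theorem~\ref{thm:main}, is that no other
admissible law has either of them.  If $X$ is admissible and not M\"obius binomial, then
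\[
  \limsup_{k\to\infty,\ k\equiv r\ (\mathrm{mod}\ m)}\Bigl(\frac{|a_k|}{k!}\Bigr)^{1/k}>0
  \qquad\text{for all $r$ and $m$},
\]
and $a_ka_{k+1}>0$ on a set of indices of positive lower density.  So the even part of the
series diverges, and the series is not enveloping at a single $n$, even from some order on.
Moreover $D_{n+1}/D_n$ is not a rational function of $n$, as it is under De~Moivre's formula.
Among finitely supported admissible laws, only the binomial escapes these conclusions.

Two further results complete the picture.  Every admissible law satisfies
\[
  \limsup_{k\to\infty}\Bigl(\frac{|a_k|}{k!}\Bigr)^{1/k}\ge\frac1{2\pi\min(d_-,d_+)},
\]
and the binomial attains equality (Theorem~\ref{thm:rate}).  On the other hand, no fixed number
of orders detects the binomial: any prescribed number of the bracketing inequalities holds, for
all $n$ simultaneously, for some other finitely supported law (Proposition~\ref{prop:late}).

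The proofs compare the Borel sums of $L$ on the two sides of a singular direction.  The
vanishing of a progression of coefficients would force a multiplicative relation between these
jumps, and we show that such a relation leaves $f$ with no critical point other than $x=1$ and
its zeros and poles.  The related literature and the origin of the methods are described in
Section~\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:prelim}

Let $J(x)=\log\Gamma(x)-(x-\frac12)\log x+x-\frac12\log2\pi$ be Binet's function, and let $B_k$
be the Bernoulli numbers.  We quote the binomial case.

\begin{lemma}[{\cite[Theorems 5.3, 5.5 and eq.~(39)]{E1}}]\label{lem:binomial}
If $X+d_-\sim\Bin(d,d_-/d)$, then $a_{2j}=0$ for all $j$,
\begin{equation}\label{eq:binet}
  \ell_n=J(dn)-J(d_-n)-J(d_+n),\qquad
  a_{2j-1}=\frac{B_{2j}\,\bigl(d^{1-2j}-d_-^{1-2j}-d_+^{1-2j}\bigr)}{2j(2j-1)},
\end{equation}
and, for all $n\ge1$ and $j\ge0$,
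\begin{equation}\label{eq:bracket}
  (-1)^{j+1}\Bigl[\ell_n-\sum_{k\le2j}a_kn^{-k}\Bigr]>0 .
\end{equation}
\end{lemma}

We next recall Borel summation; see \cite{Balser,MS}.  Let $\K$ be the field of formal Puiseux
series in $w^{-1}$ over $\C$.  A series $F=c+\sum_{\kappa>0}c_\kappa w^{-\kappa}\in\K$ is
\emph{summable in the direction} $\eta$ if
\[
  \cB F(t)=\sum_{\kappa>0}c_\kappa\frac{t^{\kappa-1}}{\Gamma(\kappa)}
\]
converges for small $t\neq0$ and continues holomorphically, with at most exponential growth at
infinity, to an open sector containing the ray $\arg t=\eta$.  Its sum is
\[
  \cS_\eta F(w)=c+\int_0^{e^{i\eta}\infty}e^{-wt}\,\cB F(t)\,dt ,
\]
and $\cS_\eta F\sim F$ as $w\to\infty$ in $|\arg w+\eta|\le\pi/3$.  The following operations
preserve summability and commute with $\cS_\eta$: sums and products; multiplication by a
rational power of $w$, provided no positive power is created; and the reciprocal and logarithm
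of a series in integer powers with constant term $1$.  If $v(t)=O(t^{-1/2})$ is a convergent
Puiseux series, $\hat v\in\K$ denotes its termwise Laplace transform, so that $\cB\hat v=v$.

A \emph{progression} will mean an infinite arithmetic progression of positive integers.  A
\emph{trigonometric polynomial} is a finite sum $U(k)=\sum_l\gamma_le^{-ik\theta_l}$ with real
$\theta_l$ distinct modulo $2\pi$.  Its mean square over the positive integers is
$\sum_l|\gamma_l|^2$.

\begin{lemma}\label{lem:trig}
Let $U$ be a trigonometric polynomial and $m\ge1$.  Some positive multiple $h$ of $m$ has the
following properties.
\begin{enumerate}
\item[(a)] If $U(k_0)\ne0$, the upper density of $\{j:|U(k_0+hj)|\le\epsilon\}$ tends to zero
with $\epsilon$.
\item[(b)] For every $\epsilon>0$, every progression contains a set of positive lower density
of integers $j$ with $\sup_k|U(k+hj)-U(k)|<\epsilon$.
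\end{enumerate}
\end{lemma}

\begin{proof}
Choose $h$ so that the group generated by the numbers $e^{-ih\theta_l}$ is torsion-free, and let
$\omega=(\omega_1,\dots,\omega_p)$ be a basis of it, possibly empty.  By Weyl's criterion,
$\omega^j$ is equidistributed in the $p$-torus as $j$ runs through any progression.  Now
$U(k_0+hj)$ is a Laurent polynomial in $\omega^j$, and the zero set of a non-zero Laurent
polynomial on the torus has measure zero.  This gives (a).  For (b), take those $j$ for which
$\omega^j$ is close to the identity.
\end{proof}

\section{The inverse function}\label{sec:inverse}

From now on $X$ is admissible.  Put
\[
  u=\frac{x+1}{2(x-1)},\qquad R(u)=f(x).
\]
The unit disc becomes the half-plane $\Re u<0$, and $x=1$ becomes $u=\infty$.  The assumptions
on the mean and the span give
\begin{equation}\label{eq:R}
  R(u)=1+\frac{\sigma^2}{2u^2}+O(u^{-3})\quad(u\to\infty),\qquad |R(iv)|<1\quad(v\in\R).
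\end{equation}
Fej\'er's identity $|k|=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-\cos kt}{1-\cos t}\,dt$, $k\in\Z$,
and the substitution $u=-\frac i2\cot\frac t2$ yield
\begin{equation}\label{eq:integral}
  D_n=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-\Re\bigl(f(e^{it})^n\bigr)}{1-\cos t}\,dt
     =\frac1{\pi i}\int_{-i\infty}^{i\infty}\bigl(1-R(u)^n\bigr)\,du .
\end{equation}
Since $D_1>0$, closing the contour shows that $R$ has poles in both half-planes.  Thus
$d_\pm\ge1$.

\subsection{The M\"obius binomial laws}

\begin{theorem}\label{thm:mobius}
If $X$ is M\"obius binomial, all the conclusions of Lemma~\ref{lem:binomial} hold, and
$D_{n+1}/D_n$ is a rational function of $n$.
\end{theorem}

\begin{proof}
The three points must be a pole $\alpha$ of $R$ in the left half-plane, a pole $\beta$ in the
right half-plane, and a zero $\gamma$.  They are real because $R$ is real.  By \eqref{eq:R},
\[
  R(u)=\frac{(u-\gamma)^d}{(u-\alpha)^{d_-}(u-\beta)^{d_+}},\qquad
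  d\gamma=d_-\alpha+d_+\beta .
\]
The function $R_0$ of the law in Lemma~\ref{lem:binomial} has this form with
$(\alpha,\beta)=(-\frac12,\frac12)$.  Hence
$R(u)=R_0\bigl((u-\frac{\alpha+\beta}2)/(\beta-\alpha)\bigr)$.  Substitute in
\eqref{eq:integral} and move the line of integration, which lies between the poles, back to the
imaginary axis.  This shows that $D_n$ is $\beta-\alpha$ times its binomial value.  By
\eqref{eq:R} the same is true of $\sigma$, so $\ell_n$ is unchanged.  The last assertion follows
from \eqref{eq:binet}, by which $D_n$ is a constant multiple of $n\,c^n\binom{dn}{d_-n}$ for
some $c>0$.
\end{proof}

\begin{remark}
Let $Y\sim\Bin(d,p)$, $Y_+\sim\NB(d_+,p_+)$ and $Y_-\sim\NB(d_-,p_-)$ be independent, the
negative binomials counting failures, with parameters chosen so that $X=Y+Y_+-Y_--d_-$ has mean
zero.  Then
\[
  f(x)=\frac{p_+^{d_+}p_-^{d_-}\,(1-p+px)^d}{\bigl(1-(1-p_+)x\bigr)^{d_+}\,(x-1+p_-)^{d_-}},
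\]
so $X$ is M\"obius binomial unless it is constant.  The choice $p=0$ or $p=1$ is allowed.  The
centred negative binomial with integer shape and integer mean is also M\"obius binomial: its
generating function has poles at $0$ and at one point of $(1,\infty)$, and its zero at
$\infty$.  This accounts for the agreement of the binomial and negative binomial kernels noted
in \cite[\S5]{E2}.
\end{remark}

\subsection{The expansion}

By \emph{the roots} we mean the $d$ solutions $u$ of $R(u)=e^{-s}$.  Let $\Omega$ be the set of
$s$ for which $e^{-s}$ is a critical value of $R$ on the sphere.  It is a finite union of cosets
of $2\pi i\Z$, one of which is $2\pi i\Z$ itself.  The roots continue analytically along every
path avoiding $\Omega$, and have convergent Puiseux expansions at the points of $\Omega$.  They
are bounded as long as $e^{-s}$ stays away from $1$.

By \eqref{eq:R}, exactly two roots are unbounded near $s=0$.  They are
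\[
  u_\pm(s)=\pm i\sigma(2s)^{-1/2}+O(1),
\]
and a circuit about $0$ exchanges them.  Consequently $u_++u_-$ is bounded near $0$, and
\begin{equation}\label{eq:b}
  b(s):=\frac{u_+(s)-u_-(s)}{i\sigma\sqrt{2\pi}}=\frac1{\sqrt{\pi s}}\,\bigl(1+b_1s+b_2s^2+\cdots\bigr).
\end{equation}

\begin{lemma}\label{lem:expansion}
The expansion \eqref{eq:series} holds, with real coefficients determined by
$e^{L(z)}=z^{1/2}\,\hat b(z)$.
\end{lemma}

\begin{proof}
Integration by parts in \eqref{eq:integral} gives $D_n=\frac1{\pi i}\int u\,d(R^n)$.  By
\eqref{eq:R}, a fixed segment of the imaginary axis contributes an exponentially small amount.
The two tails are the images under $u_+$ and $u_-$ of short paths from $0$ into $\Re s>0$.
Deform each of these paths into a small interval $[0,\delta]$ followed by a segment in
$\Re s>0$.  Then, for some $c>0$,
\[
  D_n=\frac n{\pi i}\int_0^\delta\bigl(u_+(s)-u_-(s)\bigr)e^{-ns}\,ds+O(e^{-cn}).
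\]
Watson's lemma gives the expansion.  Its coefficients are real because $\ell_n$ is.
\end{proof}

\begin{remark}
For a symmetric law on $\{-1,0,1\}$ with $0<\sigma^2<1$ we have
$R(u)=1+\frac{\sigma^2/2}{u^2-1/4}$, and so
$\pi\,b(s)^2=(1-e^{-s})^{-1}-(2\sigma^2)^{-1}$.  This gives
$a_2=(2\sigma^2-1)/(32\sigma^4)$, which vanishes only in the binomial case.  For the uniform law,
\[
  L(n)=-\frac1{16n}+\frac3{128n^2}+\frac{29}{3072n^3}+\cdots,
\]
and alternation already fails at the third term.
\end{remark}

\section{The Stokes series}\label{sec:stokes}

Let $\Theta$ be the set of arguments of the non-zero differences of points of $\Omega$.  It is
closed and countable, contains the two \emph{vertical} directions $\pm\pi/2$, and can accumulate
only at them.  For real $\theta$ put
\[
  L_\theta(w)=L(e^{-i\theta}w),\qquad b_\theta(t)=e^{i\theta/2}\,b(e^{i\theta}t),
\]
where $b$ is evaluated with $\arg(e^{i\theta}t)=\theta+\arg t$.  Both depend only on $\theta$
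modulo $2\pi$, and $e^{L_\theta}=w^{1/2}\hat b_\theta$.  Outside $\Theta$, the function $b$
continues along a sector and is bounded at infinity there.  Hence $L$ is summable in every
direction outside $\Theta$.

Let $t_1<t_2<\cdots$ be the positive numbers with $e^{i\theta}t_j\in\Omega$.  There are finitely
many unless $\theta$ is vertical.  Continue $b_\theta$ along the positive axis, passing above
$t_1,\dots,t_{j-1}$.  For small $t>0$, let $v_j(t)$ be the value at $t_j+t$ reached by passing
above $t_j$, minus the value reached by passing below it.  We call $v_j$ the \emph{variation} at
$t_j$.  It is $O(t^{-1/2})$, and it is bounded unless $e^{i\theta}t_j\in2\pi i\Z$.

With a formal variable $q$, which stands for $e^{-w}$, define the \emph{Stokes series}
\begin{equation}\label{eq:P}
  P_\theta=1+\sum_j\frac{\hat v_j}{\hat b_\theta}\,q^{t_j},\qquad
  \log P_\theta=\sum_{t>0}\lambda_{\theta,t}\,q^t .
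\end{equation}
The coefficients lie in $\K$ and contain no positive powers of $w$.  For each $T$, only finitely
many $\lambda_{\theta,t}$ with $0\le\theta<2\pi$ and $t\le T$ are non-zero.  Replacing every
coefficient by its constant term is a ring homomorphism, and we write $\bar P_\theta$ for the
image of $P_\theta$.

If $\theta$ is not vertical, all the $v_j$ are bounded, so $\bar P_\theta=1$.  For such $\theta$
we have $P_\theta=1$ if and only if $b$ continues holomorphically along the ray $\arg s=\theta$,
since a bounded Puiseux series with zero variation is a power series.

\subsection{The late coefficients}

\begin{lemma}\label{lem:jump}
Let $T>0$, $0<\eta<\pi/4$ and $\theta\pm\eta\notin\Theta$.  Suppose that the closed triangle
$|\arg t|\le\eta$, $\Re t\le T$ meets $e^{-i\theta}\Omega$ only on the real axis.  Then, for some
$T'>T$, as $w\to+\infty$,
\begin{equation}\label{eq:jump}
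  \cS_\eta L_\theta-\cS_{-\eta}L_\theta
  =\sum_{t\le T}e^{-tw}\,\cS_{-\eta}\lambda_{\theta,t}+O(e^{-T'w}).
\end{equation}
\end{lemma}

\begin{proof}
Enlarge the triangle to $\Re t\le T'$ without adding points of $e^{-i\theta}\Omega$, and cut it
along the rays $t_j+e^{-i\eta}\R_+$.  The function $b_\theta$ is holomorphic in the cut triangle,
and its jump across the $j$-th cut is $v_j(t-t_j)$.  Each $\hat v_j$ is summable in the direction
$-\eta$, because $\theta-\eta\notin\Theta$.  The vertical side of the triangle, and the parts of
all the rays beyond it, contribute $O(e^{-T'w})$ to the Laplace integrals.  Cauchy's theorem
therefore gives
\[
  \cS_\eta\hat b_\theta=\cS_{-\eta}\hat b_\theta
  +\sum_{t_j\le T}e^{-t_jw}\,\cS_{-\eta}\hat v_j+O(e^{-T'w}).
\]
Divide by $\cS_{-\eta}\hat b_\theta\sim w^{-1/2}$, expand the logarithm, and decrease $T'$ if
necessary.
\end{proof}

Fix a residue class $r$ modulo $m$, let $\zeta=e^{2\pi i/m}$, and put
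\begin{equation}\label{eq:Q}
  M(z)=\sum_{k\equiv r}a_kz^{-k},\qquad
  Q_\theta=\frac1m\sum_{j=0}^{m-1}\zeta^{-jr}\log P_{\theta+2\pi j/m}.
\end{equation}
Since $M(e^{-i\theta}w)=\frac1m\sum_j\zeta^{-jr}L_{\theta+2\pi j/m}(w)$, the series $Q_\theta$
describes the jumps of $M$.

\begin{proposition}\label{prop:large}
Suppose that some $Q_\theta$ is non-zero, and let $\rho$ be the least exponent of $q$ occurring
in any $Q_\theta$.  Then there are $\kappa\ge0$ and a non-zero trigonometric polynomial
$U(k)=\sum_l\gamma_le^{-ik\theta_l}$, involving only directions with $Q_{\theta_l}\ne0$, such
that
\begin{equation}\label{eq:large}
  a_k\,\mathbf 1_{k\equiv r}=\Gamma(k-\kappa)\,\rho^{-k}\bigl(U(k)+o(1)\bigr)\qquad(k\to\infty).
\end{equation}
In particular $\limsup_{k\equiv r}(|a_k|/k!)^{1/k}=1/\rho$.
\end{proposition}

\begin{proof}
The non-zero points of $\bigcup_j\zeta^j\Omega$ of modulus at most $2\rho$ have finitely many
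arguments.  Choose $\psi_0<\dots<\psi_H=\psi_0+2\pi$ outside $\Theta+\frac{2\pi}m\Z$, with gaps
less than $\pi/2$, so that each of these arguments is the midpoint of a gap.  Let $\theta_l$ be
the midpoint of $[\psi_{l-1},\psi_l]$ and put $M_l=\cS_{\psi_l}M$, the indices being read
cyclically.

Lemma~\ref{lem:jump} applies, with $T=\rho$, to each gap and to its translates by multiples of
$2\pi/m$.  Form the combination \eqref{eq:Q}.  The coefficients with $t<\rho$ are zero as formal
series, so their sums vanish identically.  Let $w^{-\kappa}$ be the highest power of $w$ that
occurs in the coefficient of $q^\rho$ in any $Q_\theta$.  Then
\[
  (M_l-M_{l-1})(e^{-i\theta_l}w)=e^{-\rho w}w^{-\kappa}\bigl(C_l+o(1)\bigr)\qquad(w\to+\infty),
\]
where some $C_l$ is non-zero, and $C_l=0$ if $Q_{\theta_l}=0$.

Fix a large $z_0$.  Integrate $z^{k-1}M_l(z)$ around the region
$-\theta_{l+1}\le\arg z\le-\theta_l$, $z_0\le|z|\le z_1$, sum over $l$, and let $z_1\to\infty$.
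All the $M_l$ have the expansion $M$, so the outer arcs together tend to
$2\pi i\,a_k\mathbf 1_{k\equiv r}$.  The inner arcs give $O(z_0^k)$.  Hence
\[
  2\pi i\,a_k\mathbf 1_{k\equiv r}
  =\sum_{l=1}^{H}e^{-ik\theta_l}\int_{z_0}^\infty w^{k-1}(M_l-M_{l-1})(e^{-i\theta_l}w)\,dw+O(z_0^k).
\]
The $l$-th integral is $\Gamma(k-\kappa)\rho^{\kappa-k}(C_l+o(1))$, which proves
\eqref{eq:large}.  The last assertion follows because $U$ is bounded and has positive mean
square.
\end{proof}

\subsection{Three special directions}

The next lemma uses the fact that $f$ generates a probability law.  Fix a small $\delta>0$ such
that $\Omega$ has no point with $0<|\Re s|\le\delta$.  In each of these two strips the roots are
holomorphic and are permuted by $s\mapsto s+2\pi i$.  They therefore have period $2\pi iN$ there,
where $N=d!$.

\begin{lemma}\label{lem:directions}
\begin{enumerate}
\item[(a)] $P_\pi=1$.
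\item[(b)] The two series $(1-q^{2\pi N})P_{\pm\pi/2}$ are finite sums.
\item[(c)] $\bar P_{\pi/2}\ne1$.  Its first non-constant term has a positive coefficient and
exponent at most $2\pi\min(d_-,d_+)$.
\item[(d)] $\bar P_{-\pi/2}\ne1$.  Its first non-constant term has a negative coefficient.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) On the interior of its interval of convergence, $\E e^{\tau X}$ is strictly convex in $\tau$,
with its minimum at $0$.  It tends to infinity at both ends.  At an infinite end this holds
because $X$ takes both signs.  A finite end is a singularity by Pringsheim's theorem, hence a
pole.  Thus for all $s<0$ the equation $\E e^{\tau X}=e^{-s}$ has two simple real solutions.
They continue $u_\pm$ holomorphically along the negative axis.

(b) For vertical $\theta$, the continuation passing above the points $t_j$ takes place in one of
the two strips.  So the variations repeat with period $2\pi N$.

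For (c) and (d), let $\theta=\pm\pi/2$ and $s=e^{i\theta}t$.  Let $g$ be the permutation of the
roots obtained by continuation from $t=i\delta$ to $t=2\pi+i\delta$.  Put $\chi(u_\pm)=\pm1$, and
$\chi=0$ on the other roots.  Near $t=0$ each root $u$ equals $\frac12\chi(u)(u_+-u_-)+O(1)$.
Hence the value of $b_\theta$ at $2\pi k+t$, reached from above, is
$\frac12c_kb_\theta(t)+O(1)$, where
\[
  c_k=\chi(g^ku_+)-\chi(g^ku_-).
\]
Passing below $2\pi k$ changes the sign of $t^{-1/2}$.  The variation is therefore
$c_kb_\theta+O(1)$, and
\[
  \bar P_\theta=1+\sum_{k\ge1}c_k\,q^{2\pi k}.
\]

(c) For $\theta=\pi/2$ the continuation follows the level set $|R|=e^{\delta}$, which misses the
imaginary axis by \eqref{eq:R}.  So $g$ preserves the two half-planes.  The same observation
shows that, for $|y|>1$, the numbers of solutions of $R=y$ in the two half-planes do not depend
on $y$.  Letting $y\to\infty$, we see that they are $d_-$ and $d_+$.  At $s=-\delta$ the roots
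$u_\pm$ lie in opposite half-planes.  Thus $g^ku_+\ne u_-$ and $g^ku_-\ne u_+$, so $c_k\ge0$ for
all $k$.  One of the two roots has a cycle of length $k\le\min(d_-,d_+)$, and for this $k$ we
have $c_k\ge1$.

(d) For $\theta=-\pi/2$ the continuation follows the level set $|R|=e^{-\delta}$.  This is a
disjoint union of smooth closed curves in $\C$, one for each cycle of $g$.  By \eqref{eq:R}, for
small $\delta$ it meets the imaginary axis in exactly two points, both transversally.  A closed
curve which crosses a line must meet it again, so the two points lie on the same curve.  They
have the form $u_+(s')$ and $u_-(s'')$ with $s',s''$ small and of real part $\delta$.  It follows
that $u_+$ and $u_-$ belong to the same cycle of $g$.

Let $k\ge1$ be least such that $g^ku_+$ or $g^ku_-$ lies in $\{u_+,u_-\}$.  Then $k$ is smaller
than the length of the cycle, so $g^ku_+\ne u_+$ and $g^ku_-\ne u_-$.  Hence $c_k<0$, while
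$c_1=\dots=c_{k-1}=0$.
\end{proof}

\begin{theorem}[The slowest possible divergence]\label{thm:rate}
Every admissible law satisfies
\[
  \limsup_{k\to\infty}\Bigl(\frac{|a_k|}{k!}\Bigr)^{1/k}\ge\frac1{2\pi\min(d_-,d_+)} .
\]
Equality holds for every M\"obius binomial law, so the bound is attained for each pair
$(d_-,d_+)$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:large} with $m=1$.  Lemma~\ref{lem:directions}(c) gives
$\rho\le2\pi\min(d_-,d_+)$.  The equality case follows from \eqref{eq:binet} and
$|B_{2j}|\sim2(2j)!/(2\pi)^{2j}$.
\end{proof}

\section{Rigidity}\label{sec:rigidity}

Let $b_<$ and $b_>$ be the continuations of $b$ to the strips $-\delta<\Re s<0$ and
$0<\Re s<\delta$, starting from small $s$ with $\arg s=\pi/2$.  Both have period $2\pi iN$.

\begin{proposition}\label{prop:constant}
Suppose that, for some class $r$ modulo $m$, we have $Q_\theta=0$ for all $\theta$.  Then every
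coefficient of every $P_\theta$ is a constant.
\end{proposition}

\begin{proof}
\emph{Step 1: the class consists of even indices.}  Take constant terms in $Q_{\pi/2}=0$.  Only
the vertical directions contribute, so
\[
  \log\bar P_{\pi/2}+\varepsilon\log\bar P_{-\pi/2}=0,
\]
where $\varepsilon=0$ for odd $m$ and $\varepsilon=(-1)^r$ for even $m$.  By
Lemma~\ref{lem:directions}(c,d), the two logarithms are non-zero and their leading coefficients
have opposite signs.  Hence $\varepsilon=1$.

\emph{Step 2: the non-vertical directions.}  The set $\Theta$ can accumulate only at $\pm\pi/2$.
So there is $\epsilon>0$ such that, for $0<|\theta-\pi/2|<\epsilon$, none of the directions
$\theta+2\pi j/m$ with $j\not\equiv0,m/2$ belongs to $\Theta$.  For these $\theta$ the equation
$Q_\theta=0$ reads
\[
  P_\theta\,P_{\theta+\pi}=1 .
\]
Both factors are finite sums of non-negative powers of $q$ over the field $\K$.  Comparing the
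highest powers gives $P_\theta=1$.

Thus $b$ is holomorphic in the sector $\pi/2-\epsilon<\arg s<\pi/2$.  It agrees there with $b_>$
near the imaginary axis, so it has period $2\pi iN$ in the sector.  The translates of the sector
by $-2\pi iNk$, $k\ge0$, increase and exhaust the right half-plane.  Therefore $b_>$ extends
holomorphically to that half-plane.  In the same way $b_<$ extends to the left half-plane.  We
conclude that $P_\theta=1$ for every non-vertical $\theta$.

\emph{Step 3: the vertical directions.}  The equation $Q_{\pi/2}=0$ now gives
\begin{equation}\label{eq:factor}
  \bigl[(1-q^{2\pi N})P_{\pi/2}\bigr]\cdot\bigl[(1-q^{2\pi N})P_{-\pi/2}\bigr]=(1-q^{2\pi N})^2 .
\end{equation}
By Lemma~\ref{lem:directions}(b) the brackets are finite sums.  Their exponents, together with
$2\pi N$, generate a free abelian group $G\subset\R$ of finite rank.  The group ring $\K[G]$ is a
ring of Laurent polynomials, so it has unique factorisation, and its units are the monomials.

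Write $2\pi N=\nu t_0$ with $\nu$ a positive integer and $t_0$ primitive in $G$.  The irreducible
factors of $1-q^{2\pi N}$ are the elements $1-\xi q^{t_0}$ with $\xi^\nu=1$.  Each bracket in
\eqref{eq:factor} is therefore a monomial times a product of such factors.  Its lowest term is
$1$, so the monomial is $1$.  Hence the brackets, and with them $P_{\pm\pi/2}$, have coefficients
in $\C$.
\end{proof}

\begin{proposition}\label{prop:three}
If every coefficient of every $P_\theta$ is a constant, then $X$ is M\"obius binomial.
\end{proposition}

\begin{proof}
For non-vertical $\theta$ we have $P_\theta=\bar P_\theta=1$.  So $b_<$ and $b_>$ are holomorphic
in the left and right half-planes.  For vertical $\theta$ each variation is a constant multiple of
$b_\theta$, and a bounded variation must vanish.  By periodicity this applies along the whole
imaginary axis.  Thus $b_<$ and $b_>$ extend holomorphically across $i\R\setminus2\pi i\Z$, and
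their variation at $2\pi ik$ is a constant multiple of $b(s-2\pi ik)$.

\emph{Step 1: a space containing all branches of $b$.}  Let $I=\{it:0<t<2\pi\}$.  Let $W_<$ be the
span of the functions $b_<(s+2\pi ik)$, $k\in\Z$, restricted to $I$, and define $W_>$ likewise.
Both spaces contain $b$.  Let $\tau_<$ denote continuation from $I$ to $I+2\pi i$, passing just to
the left of $2\pi i$, followed by translation back to $I$.  Define $\tau_>$ by passing to the
right.

For $F\in W_<$ we have $\tau_<F\in W_<$ and $\tau_>F-\tau_<F\in\C b$.  So $W_<$ is invariant under
$\tau_>$.  It therefore contains the functions $\tau_>^kb$, $k\ge0$, and these span $W_>$ by
periodicity.  By symmetry, $W_<=W_>=:W$.

Put $y=e^{-s}$.  Every element of $W$ is now holomorphic in the strip $0<\Im s<2\pi$, that is, in
the $y$-plane slit along $[0,\infty)$.  It continues across $(0,1)$ and across $(1,\infty)$, from
either side, into another element of $W$.  Consequently $W$ contains every branch of $u_+-u_-$,
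and its elements have no branch points over $\C\setminus\{0,1\}$.  The variation at $s=0$ of an
element of $W$ lies in $\C b$.  Since $b$ is unbounded, an element of $W$ which is bounded near
$s=0$ is unbranched there too.

\emph{Step 2: from differences to single roots.}  Regard the roots as algebraic functions of $y$,
given by their germs at a point of $I$ near $0$.  Join two roots by an edge if the pair is
obtained from $\{u_+,u_-\}$ by continuation along a closed path in the $y$-plane.  Continuation
permutes the connected components of this graph.

The sum of the roots in a component is an algebraic function whose branches are again sums over
components.  Each such sum is bounded away from $y=1$, including near $y=0$ and $y=\infty$.  It is
also bounded near $y=1$, because $u_+$ and $u_-$ lie in the same component and $u_++u_-$ is
bounded.  An algebraic function all of whose branches are bounded is constant.

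By Step~1, the difference of two roots in one component lies in $W$.  If $u$ belongs to the
component $\mathcal C$, then
\[
  |\mathcal C|\,u=\sum_{u'\in\mathcal C}u'+\sum_{u'\in\mathcal C}(u-u')\in\C+W .
\]

\emph{Step 3: counting.}  Suppose that $R'(u_0)=0$ at a finite point with $R(u_0)\ne0,\infty$.
Then some root is bounded and branched at $y=R(u_0)$, contrary to Steps 1 and~2.  Hence $R'/R$ has
no finite zero.  By \eqref{eq:R} it has a zero of order exactly three at infinity, so it has
three poles, counted with multiplicity.  Its poles are simple and are precisely the distinct zeros
and poles of $R$.
\end{proof}

\section{The converse theorem}\label{sec:converse}

\begin{theorem}\label{thm:main}
Let $X$ be admissible and not M\"obius binomial.
\begin{enumerate}
\item[(i)] Along every progression, $\limsup(|a_k|/k!)^{1/k}>0$.  In particular the even part of
$L$ diverges.
\item[(ii)] The set $\{k:a_ka_{k+1}>0\}$ has positive lower density.  Consequently there is no $n$
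at which the series is enveloping, even from some order on.
\item[(iii)] There is no rational function that agrees with $D_{n+1}/D_n$ for all large $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Propositions \ref{prop:constant} and~\ref{prop:three}, for every residue class some $Q_\theta$
is non-zero.  So Proposition~\ref{prop:large} applies to every class, which proves (i).  We prove
(ii) in Steps 1--3 and (iii) in Step~4.

\emph{Step 1: avoiding zero coefficients.}  We claim that every progression contains a
progression on which $a_k\ne0$ outside a set of density zero.  Let $U$ be given by
\eqref{eq:large} for the corresponding class $r$ modulo $m$.  It tends to zero off the class and
has positive mean square, so $U(k_0)\ne0$ for some $k_0$ in the given progression.  For each
$\epsilon>0$, all large $k\equiv r$ with $a_k=0$ satisfy $|U(k)|\le\epsilon$.  The claim follows
from Lemma~\ref{lem:trig}(a).

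\emph{Step 2: the leading term does not alternate.}  Now take $m=1$ in \eqref{eq:large}, and put
$V(k)=(-1)^k\Re U(k)$.  Since $a_k$ is real, $\Im U(k)\to0$.  So $V$ has positive mean square, and
\begin{equation}\label{eq:V}
  (-1)^ka_k=\Gamma(k-\kappa)\,\rho^{-k}\bigl(V(k)+o(1)\bigr).
\end{equation}
By Lemma~\ref{lem:directions}(a) the direction $\pi$ does not occur in $U$, so $V$ has mean zero.
A bounded sequence of one sign with mean zero has mean square zero.  Hence there are $k_0<k_1$
with $V(k_0)V(k_1)<0$.

\emph{Step 3: two neighbours with the same sign.}  Let $h$ be given by Lemma~\ref{lem:trig} for
$V$.  Apply Step~1 successively for $k=k_0,\dots,k_1$, each time passing to a smaller progression
of integers $j$.  We obtain a progression on which, outside a set of density zero,
\[
  a_{k+hj}\ne0\qquad\text{for all }k_0\le k\le k_1 .
\]
By Lemma~\ref{lem:trig}(b) and \eqref{eq:V}, for a set of these $j$ of positive lower density, the
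sequence $(-1)^ka_k$ has opposite signs at $k_0+hj$ and $k_1+hj$.  It has no zero in between, so
it changes sign at two consecutive indices $k,k+1$ of that interval.  This means $a_ka_{k+1}>0$.
Each $k$ arises from boundedly many $j$, so these $k$ have positive lower density.

For such $k$ and any $n$, the partial sums of orders $k-1$, $k$ and $k+1$ are strictly monotone.
The two open intervals between them are disjoint and cannot both contain $\ell_n$.  This proves
(ii).

\emph{Step 4: no rational ratio.}  Suppose that $D_{n+1}/D_n$ is rational for large $n$.  Then the
formal series $F(z)=L(z+1)-L(z)$ converges, so $\cB F$ is entire, and
\[
  \cB L(s)=\frac{\cB F(s)}{e^{-s}-1}
\]
is meromorphic with at most simple poles.  By the residue theorem, applied in the triangle of
Lemma~\ref{lem:jump}, the left side of \eqref{eq:jump} equals
$\sum_{t\le T}C_te^{-tw}+O(e^{-T'w})$ with constants $C_t$.  If some $\lambda_{\theta,t}\ne C_t$
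with $t\le T$, take the least such $t$.  The difference of the two expansions then has exact order
$e^{-tw}w^{-\kappa}$ for some $\kappa$, which is impossible.  As $T$ and $\theta$ are arbitrary,
all the $\lambda_{\theta,t}$ are constants.  So are all the coefficients of the $P_\theta$, and
Proposition~\ref{prop:three} gives a contradiction.
\end{proof}

\begin{corollary}[Finite support]\label{cor:finite}
Let $Y_1,Y_2,\dots$ be independent copies of a finitely supported integer-valued variable $Y$ of
span one and rational mean $\mu$.  Consider the asymptotic series of
\[
  \log\frac{\E|Y_1+\dots+Y_n-n\mu|}{\sqrt{2n\operatorname{Var}(Y)/\pi}}
  \qquad(n\to\infty,\ n\mu\in\Z).
\]
The following are equivalent: $Y$ is a shifted binomial variable; the series is odd; its
coefficients vanish on some progression; it is enveloping at some $n\ge1$ with $n\mu\in\Z$; it is
enveloping at all such $n$.
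\end{corollary}

\begin{proof}
Let $\nu$ be the denominator of $\mu$.  The variable $X=Y_1+\dots+Y_\nu-\nu\mu$ is admissible, and
the series in question is $L(n/\nu)$.  The poles of $f(x)=x^{-\nu\mu}(\E x^Y)^\nu$ are $0$ and
$\infty$.  So $X$ is M\"obius binomial exactly when $\E x^Y$ has only one distinct zero in
$\C\setminus\{0\}$, that is, when $Y$ is a shifted binomial variable.  Apply Theorems
\ref{thm:mobius} and~\ref{thm:main}.
\end{proof}

\begin{remark}
The generating polynomial of a hypergeometric law solves Gauss's differential equation, so its
zeros other than $0$ are simple.  Hence a hypergeometric law with at least three possible values
is not a shifted binomial, and the series for sums of independent copies of it is neither odd nor
enveloping.  The hypergeometric theorem of \cite[\S6]{E2} concerns a different limit, in which the
population grows.
\end{remark}

Finally, we show that infinitely many orders are needed in these characterisations.

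\begin{proposition}[Late failure]\label{prop:late}
Let $K\ge1$ and $\nu=2K+2$.  There is a symmetric admissible law on $\{-\nu,\dots,\nu\}$, not a
shifted binomial, whose coefficients $a_1,\dots,a_{2K}$ are those of $\Bin(2\nu,\frac12)-\nu$, and
for which \eqref{eq:bracket} holds for all $n\ge1$ and $0\le j\le K$.
\end{proposition}

\begin{proof}
For $0\le\epsilon\le\frac12$ put
\[
  \Pr\{X=k\}=4^{-\nu}\binom{2\nu}{\nu+k}\bigl(1+(-1)^k\epsilon\bigr),\qquad|k|\le\nu .
\]
This is a shifted binomial only for $\epsilon=0$.  Its characteristic function is
$\phi_\epsilon(t)=\cos^{2\nu}(t/2)+\epsilon\sin^{2\nu}(t/2)$, so its variance does not depend on
$\epsilon$.  For $|t|\le\pi$ we have
$0\le\phi_\epsilon(t)\le1-\frac12\sin^2(t/2)\le e^{-t^2/(2\pi^2)}$, and therefore
\[
  0\le\phi_\epsilon(t)^n-\phi_0(t)^n\le n\epsilon\,\sin^{2\nu}(t/2)\,e^{-(n-1)t^2/(2\pi^2)} .
\]
By \eqref{eq:integral}, $D_n$ differs from its binomial value by $O(\epsilon n^{3/2-\nu})$.  For
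small $\epsilon$ it follows that $\ell_n$ differs from its binomial value by at most
$C\epsilon n^{-2K-1}$, for all $n\ge1$, with $C$ depending only on $K$.  In particular
$a_1,\dots,a_{2K}$ are unchanged.

For the binomial law, the left side of \eqref{eq:bracket} is positive for every $n$ and is
asymptotic to $|a_{2j+1}|n^{-2j-1}$, where $a_{2j+1}\ne0$.  So for some $c>0$ it is at least
$cn^{-2K-1}$, for all $n\ge1$ and $j\le K$.  Any sufficiently small positive $\epsilon<c/C$ will do.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

The closest earlier results are the enveloping theorems of Elezovi\'c \cite{E1,E2}, to which
Theorem~\ref{thm:main} is a converse within the admissible class.  The symmetric binomial case
amounts to Brent's enveloping series for the central binomial coefficient \cite{Brent}.  Expansions
of moments of lattice sums are known in much greater generality, see Hall \cite{Hall}, and we make
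no claim for the existence of \eqref{eq:series}.  For steps in $\{-1,0,1\}$, Bani\'c and Elezovi\'c
\cite{BE} give the first two corrections at an arbitrary mean.  We know of no earlier
classification of the laws with an odd or enveloping series.

Several of the tools are borrowed.  The control of late coefficients by neighbouring saddle points
is due to Dingle \cite{Dingle} and to Berry and Howls \cite{BH}.  Lemma~\ref{lem:jump} is an
instance of the Stokes automorphism of \'Ecalle's theory \cite{MS}, and
Proposition~\ref{prop:large} is the usual Cauchy--Heine argument \cite{Balser}.  The roots of
$f(x)=y$ are those of the kernel method for lattice paths \cite{BF}.  The comparison of a series
with its reciprocal in Proposition~\ref{prop:constant} was suggested by the theorem of Harris and
Sibuya \cite{HS} and its analogue for recurrences \cite{vdPS}.  Equidistribution on a torus was
used to study signs of recurrence sequences by Bell and Gerhold \cite{BG}.  The steps specific to
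the present problem are the opposite signs in Lemma~\ref{lem:directions}(c,d) and the rigidity
argument of Section~\ref{sec:rigidity}.

Rationality of $f$ enters through the periodicity and the algebraicity of the roots.  The Poisson
law has an odd enveloping series and is not admissible, and we have not classified the laws whose
generating function has an exponential factor.  Nor have we treated non-integer means.  Finally,
the proof of Theorem~\ref{thm:main}(ii) gives no upper bound for the first order at which
bracketing fails.  Proposition~\ref{prop:late} shows that a bound in terms of the degree $d$, if
one exists, must grow at least linearly.

\end{document}
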